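# How Much Backlog Does Slow Server Activation Require? Square-Root and Sixth-Root Laws for Two-Time-Scale Power Cost Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**—For data centers that activate servers every $T$ slots and scale their speeds every slot, Yao, Huang, Sharma, Golubchik, and Neely bound by $O(T/\delta)$ the backlog needed to come within $\delta$ of the minimum power cost. We determine how far this bound can be improved for one data center with their power function. We assume large $T$, known i.i.d. arrival and price laws, an interior operating point, and a price that is observed before each decision and has a density bounded above and below on an interval. Sufficiently fine price grids are also covered. The optimal backlog is $\Theta(\delta^{-1/2})$ for $C/T\le\delta\le1$, and $\Theta(\sqrt{T/\delta})$ for $\delta\le c/T$. We then let $G\le T/2$ equal groups of servers take turns, each still switching once in $T$ slots. This leaves the minimum cost unchanged, and for $\delta\le c/T$ the optimal backlog has order
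$$\frac1G\sqrt{\frac T\delta}\,\min\Big\{1,\frac1{GT\delta}\Big\}+\Big(\frac T\delta\Big)^{1/6},$$
up to a factor $\log^{3/2}T$ on the second term only.

**Index Terms**—Power management, data center, two time scales, lower bounds, staggered activation

## 1 Introduction

A data center with delay tolerant work can respond to power prices in two ways. It can change server speeds, which is fast, and it can change the number of active servers, which is slow. Yao et al. [1] model this by allowing activation decisions once every $T$ slots. For their algorithm SAVE, with parameter $V$, they give a cost gap $O(T/V)$ and a backlog $O(T+V)$. A gap $\delta$ therefore comes with a backlog bound $O(T/\delta)$.

We ask two questions. First, how much of this dependence on $T$ is necessary? The classical $\Omega(\delta^{-1/2})$ bound of Berry and Gallager [2] concerns a single time scale and does not say. Second, [1] lists as a limitation that many servers switch at the same moment, which may disturb the power grid. What happens to cost and delay if they take turns?

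The two questions are linked. Near the optimal operating point, one more server is worth almost exactly what it costs. The current price is only one of the $T$ prices that this server will pay, but it breaks the tie. A cost-minimizing controller therefore turns a whole group on or off on the evidence of one price. This gains $\Theta(1/T)$ per slot, while each decision moves an amount of work proportional to $T$ times the group size.

All our results concern one data center under the assumptions of Section 2. There, $\rho$ is the relative spacing of the price levels, with $\rho=0$ for a density. Our contributions are as follows:

- For simultaneous activation, as in [1], the optimal backlog is $\Theta(\sqrt{T/\delta})$ when $\rho^2/T\le\delta\le c/T$. So in this range the bound of [1] can be improved to its square root, and no further. For $C/T\le\delta\le1$ the optimum is $\Theta(\delta^{-1/2})$. Near $\delta=1/T$, a constant-factor gain in accuracy thus raises the backlog from order $\sqrt T$ to order $T$ (see Section 5.3).
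- For $G$ staggered groups, we give a threshold algorithm that attains the expression in the abstract, with the stated logarithmic factor, when $\rho^2/T\le\delta\le 1/T$. The minimum cost does not depend on $G$ (see Sections 3 and 4).
- We prove the corresponding lower bound for all policies when $\rho^2/T\le\delta\le c/T$. It shows that no number of groups brings the backlog below order $(T/\delta)^{1/6}$. It also reveals a range in which the optimal backlog grows like $\delta^{-3/2}$ (see Section 5).

## 2 Problem Formulation

### 2.1 The Workload and Server Operation Model

Time is slotted. The arrivals $A(t)\in[0,A_{max}]$ are i.i.d. with mean $\lambda$. We normalize the pool of switchable servers to size 1. A further amount $n_0>0$ is always active.

The pool is divided into $G$ equal groups, where $h=T/G$ is an integer and $h\ge2$. *Epoch* $k$ consists of the slots $kh\le t<(k+1)h$. In slot $kh$, group $k \bmod G$ chooses the fraction $x_k\in[0,1]$ of its servers that will be active for the next $T$ slots. During epoch $k$, the amount of active servers is therefore
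$$n(t)=n_0+\frac1G\sum_{i=0}^{G-1}x_{k-i}.$$
The policy also picks the initial values $x_k$, $k<0$. Simultaneous activation is the case $G=1$.

Active servers run at a speed $b(t)\in[0,b_{max}]$. The backlog starts at zero and obeys
$$Q(t+1)=\max[Q(t)-n(t)b(t),0]+A(t). \tag{1}$$

### 2.2 The Cost Model

The cost in slot $t$ is $f(t)=p(t)n(t)P(b(t))$, where $P(b)=P_{idle}+b^\alpha$ with $P_{idle}>0$ and $\alpha>1$. Up to units, this is [1, (21)].

The price is $p(t)=\pi(U(t))$. The $U(t)$ are i.i.d. uniform on $[0,1]$ and independent of the arrivals. The function $\pi:[0,1]\to[p_{min},p_{max}]$ is nondecreasing, and $p_{min}>0$.

**Assumption 1.** For some $\kappa\ge1$ and $\rho\in[0,1/2]$, and all $u\le u'$,
$$\kappa^{-1}(u'-u-\rho)\le\pi(u')-\pi(u)\le\kappa(u'-u+\rho).$$

A density bounded above and below on an interval gives $\rho=0$. The uniform law on $m$ equally spaced prices gives $\rho=1/m$.

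For a value $\nu>0$ per unit of work, let
$$\psi(p,\nu)=\min_{b\ge0}[pP(b)-\nu b].$$
The minimizer is $b^*(p,\nu)=(\nu/(\alpha p))^{1/(\alpha-1)}$, and $\partial_\nu\psi=-b^*$, $\partial_p\psi=P(b^*)$. Let $\nu_0$ be the unique root of $\mathbb E\psi(p(t),\nu)=0$.

**Assumption 2.** For some $a>0$,
$$b^*(p_{min},\nu_0)\le b_{max}-a,\qquad 5a\le\frac{\lambda}{\mathbb E\,b^*(p(t),\nu_0)}-n_0\le1-5a.$$

In words, the speed cap does not bind, and the load needs some but not all of the pool. With the server parameters of [1], the first condition holds for some $a>0$ whenever $p_{min}\ge0.85\,\mathbb Ep(t)$.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are positive and depend only on $\alpha,P_{idle},b_{max},n_0,A_{max},p_{min},p_{max},\kappa,a$. They do not depend on $T,G,\delta$ or $\rho$. We always take $T$ larger than such a constant.

### 2.3 The Backlog Minimization Problem

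A policy may randomize. In slot $t$ it may use $A(s)$ and $U(s)$ for all $s\le t$. Observing $U(s)$ is equivalent to observing $p(s)$ and using private randomness.

For a sequence $Z$ indexed by slots or by epochs, write
$$\langle Z\rangle=\limsup_{N\to\infty}\frac1N\sum_{i<N}\mathbb EZ_i.$$
A policy is *stable* if $\langle Q\rangle<\infty$. Let $f^*$ be the infimum of $\langle f\rangle$ over stable policies. For $\delta>0$, we study
$$Q^*(\delta)=\inf\{\langle Q\rangle:\ \langle f\rangle\le f^*+\delta\}.$$

### 2.4 Model Discussion

For $G=1$, this is the model of [1] with one data center and a new price in each slot, apart from three points.

First, [1] has a front-end and a back-end queue. Their sum is at least the backlog (1) under the same service decisions, so our lower bounds apply. Conversely, a front end that can forward all its work adds at most $A_{max}$ to our upper bounds.

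Second, we allow fractional server counts. This only strengthens the lower bounds, because our main algorithm switches whole groups and approaches $f^*$. Fractions are needed only in Theorem 2.

Third, we allow continuous prices as well as finite price sets.

Like the benchmark policies in [1, Theorem 1], ours may depend on the current price. Section 4.1 shows why this matters.

## 3 The Staggered Threshold Activation Rule (STAR)

### 3.1 The Operating Point

Given $\nu$, define
$$\bar b=\mathbb E\,b^*(p(t),\nu),\qquad \eta=\lambda/\bar b-n_0,$$
$$\omega(p)=1+\frac{b^*(p,\nu)-\bar b}{T\bar b},\qquad \mu(u)=\mathbb E\{1_{\{U(t)\le u\}}\,\omega(p(t))\}.$$
A server that is activated at price $p$ and runs at the speeds $b^*$ supplies expected work $T\bar b\,\omega(p)$.

**Lemma 1.** *There exist $\nu=\nu_0+O(1/T)$, $\theta\in[0,1]$ and $p^*\in[\pi(\theta-),\pi(\theta+)]$ such that*
$$\psi(p^*,\nu)+(T-1)\,\mathbb E\psi(p(t),\nu)=0,\qquad \mu(\theta)=\eta. \tag{2}$$
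*Moreover, $\eta\in[4a,1-4a]$, $\omega=1+O(1/T)$, and $\theta=\eta+O(1/T)$.*

**Proof.** Fix $p^*$ and divide the first equation by $T$. Its left side is strictly decreasing in $\nu$, is $O(1/T)$ at $\nu_0$, and has slope at most $-c$ near $\nu_0$. So it has a unique root $\nu=\nu_0+O(1/T)$, which is continuous in $p^*$. Assumption 2 gives $\eta\in[4a,1-4a]$ at this root.

The pairs $(\theta,p^*)$ form the completed graph of $\pi$, which is connected. On it, $\mu(\theta)-\eta$ is continuous. It changes sign because $\mu(0)=0$ and $\mu(1)=1$, so it has a zero. The last two claims follow from the definitions of $\omega$ and $\mu$. □

Fix these values, and write $\psi(p)=\psi(p,\nu)$ and $b^*(t)=b^*(p(t),\nu)$. The cost-ideal decisions are $\xi_k=1_{\{U(kh)\le\theta\}}$.

The backlog is disturbed on both time scales. The slow disturbance is
$$y_k=x_k\,\omega(p(kh))-\eta,$$
with $y_k=x_k-\eta$ for $k<0$. Its cumulative effect on service is given by the linear operator
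$$(\mathcal Ly)(t)=\frac{\bar b}G\sum_{s=0}^{t-1}\sum_{i=0}^{G-1}y_{\lfloor s/h\rfloor-i}.$$
This is linear in $t$ within each epoch. If $y_k=0$ for $k<0$, then
$$(\mathcal Ly)(kh)=\frac{\bar bh}G\sum_{i=0}^{G-1}\ \sum_{j<k-i}y_j. \tag{3}$$

The fast disturbance is
$$e(t)=A(t)-\lambda-n^\circ(t)\,[b^*(t)-\bar b],$$
where $n^\circ(kh)=n(kh)-x_k/G$, and $n^\circ(t)=n(t)$ in all other slots. Since $n^\circ(t)$ is determined before slot $t$, the $e(t)$ are martingale differences under every policy. They are bounded by $e_{max}=A_{max}+(n_0+1)b_{max}$.

### 3.2 STAR's Control Actions

Fix a constant $\gamma\in(0,a]$ such that $b^*(t)\pm2\gamma/n_0$ always lies in $[0,b_{max}]$. Set
$$B=4+e_{max}+e_{max}/\bar b,\qquad \beta=97B^2,\qquad d_*=B+\max\{\beta/\gamma,2B\}.$$
STAR has a parameter $K\ge2d_*$, which implies $2/K\le a$. It runs in *direct mode* if $K^2\ge T$ and in *filter mode* otherwise.

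It starts with $x_k=\eta$ for $k<0$, and all its other variables start at zero. (Running the same decisions with all servers initially on can only lower the backlog, and leaves the average cost unchanged.)

Before each slot, STAR decides whether the slot is *blocked*. It sets $\hat e(t)=0$ in blocked slots and $\hat e(t)=e(t)$ in the others. Let $H_k$ be the sum of $\hat e(t)$ over epoch $k$.

- *Correction.* In direct mode, set $u_k=H_k/(\bar bh)$ and $\bar u_k=0$. In filter mode, with the coefficients $g_j$ of Section 3.3, set
$$u_k=\bar u_k=\frac G{\bar bh}\sum_{j\ge1}g_jH_{k-j}.$$
In both modes, $\bar u_k$ is the conditional mean of $u_k$ given the history before epoch $k$.

- *Activation.* Maintain
$$v_{k+1}=v_k+y_k-u_k,\qquad w_{k+1}=w_k+v_k,$$
and let $z_k=v_k+w_k/K^2$ and $d_k=K-|z_k|$. If $d_k>d_*$, set
$$m_k=\eta+\bar u_k-\frac{v_k}{K^2}-\frac{\beta\,\mathrm{sgn}(z_k)}{d_k}. \tag{4}$$
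Otherwise the epoch is *forced*, and $m_k=0$ if $z_k>0$, while $m_k=1$ if $z_k<0$. Choose $x_k=1$ if $U(kh)\le\mu^{-1}(m_k)$, and $x_k=0$ otherwise.

- *Speed.* Maintain a counter $X$ for the noise in blocked slots:
$$q(t)=\min\{\gamma,X(t)\},\qquad X(t+1)=\max[X(t)-q(t)+e(t)-\hat e(t),0]. \tag{5}$$
Run at speed $b(t)=b^*(t)+q(t)/n(t)$.

- *Blocking.* Let $R(t)=\sum_{s<t}\hat e(s)-(\mathcal Lu)(t)$. The *guarded forms* are all the $R(t)$ and, in filter mode, all the $u_k$. Each is a sum $Z=\sum_sc_s\hat e(s)$ with deterministic coefficients, and we put $\|Z\|=(\sum_sc_s^2)^{1/2}$. Block slot $s$ if some guarded form has $c_s\ne0$ and
$$\Big|\sum_{s'<s}c_{s'}\hat e(s')\Big|>L\|Z\|,\qquad\text{where } L=3e_{max}\sqrt{\log(TK)}. \tag{6}$$
In direct mode, also block every slot of every forced epoch.

### 3.3 Constructing the Filter

A short burst of service can be produced by activating more servers in one group and fewer in the next groups. These decisions expire in the same order $T$ slots later, which causes an echo of the opposite sign. The filter cancels each echo with a wider pulse, until the pulses are wide enough to merge.

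Let $\Lambda_m(i)=\max[m-|i|,0]/m^2$. This is the law of the difference of two independent uniform variables on $\{0,\dots,m-1\}$. Define
$$\ell=\min\Big\{G,\Big\lceil\frac{(TK)^{2/3}\log T}h\Big\rceil\Big\},\qquad \ell_j=\min\{(j+1)\ell,G\},$$
$$S_k=\sum_{j\ge0}\Lambda_{\ell_j}(k-1-\ell-jG),\qquad g_k=S_{k+1}-S_k.$$
Note that $S_k=0$ for $k\le1$. By (3), the part of a unit of noise that is still uncorrected $k\ge1$ epochs later is
$$r_k=1-\sum_{i=0}^{G-1}S_{k-i}.$$

## 4 STAR: Design and Performance Analysis

### 4.1 Algorithm Design

We first express cost and workload in terms of deviations from $\xi_k$ and $b^*(t)$. Define
$$f^\circ=\nu\lambda+n_0\mathbb E\psi(p(0))+\tfrac1T\mathbb E\{\xi_0[\psi(p(0))-\psi(p^*)]\},$$
$$\Delta(t)=p(t)P(b(t))-\nu b(t)-\psi(p(t)),\qquad \Gamma_k=|x_k-\xi_k|\,|\psi(p(kh))-\psi(p^*)|.$$

The function $P$ is strictly convex, with a positive and continuous second derivative near every possible $b^*(t)$. Hence
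$$c\,(b(t)-b^*(t))^2\le\Delta(t)\le C\,(b(t)-b^*(t))^2. \tag{7}$$
Since $c\le\psi'\le C$, Assumption 1 gives, for $u\ne\theta$,
$$c\,(|u-\theta|-\rho)\le|\psi(\pi(u))-\psi(p^*)|\le C\,(|u-\theta|+\rho). \tag{8}$$

**Lemma 2.** *Under any policy, as $t\to\infty$,*
$$\frac1t\sum_{s<t}\mathbb Ef(s)=f^\circ+\frac1t\sum_{s<t}\mathbb E\{\nu[n(s)b(s)-\lambda]+n(s)\Delta(s)\}+\frac h{Tt}\sum_{0\le k<t/h}\mathbb E\Gamma_k+o(1). \tag{9}$$
*Every stable policy has $\langle f\rangle\ge f^\circ$. If a stable policy has $\langle f\rangle\le f^\circ+\delta$, and $I(t)=\max[n(t)b(t)-Q(t),0]$ denotes its unused service, then*
$$\langle I\rangle\le C\delta,\qquad\langle(b-b^*)^2\rangle\le C\delta,\qquad\langle|x-\xi|\rangle\le C(\sqrt{\delta T}+\rho). \tag{10}$$

**Proof.** We have $f=\nu nb+n\Delta+n\psi(p)$. The decision $x_k$ enters $n$ for $T$ slots and is independent of all their prices except the first. By (2), its expected contribution to $\sum_s n(s)\psi(p(s))$ is
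$$\tfrac1G\,\mathbb E\{x_k[\psi(p(kh))-\psi(p^*)]\}.$$
Almost surely, the bracket is nonpositive when $\xi_k=1$ and nonnegative when $\xi_k=0$. Replacing $x_k$ by $\xi_k$ therefore lowers this contribution by exactly $\mathbb E\Gamma_k/G$. This proves (9).

By (1), $\sum_{s<t}nb=\sum_{s<t}(A+I)-Q(t)$. Since $Q$ rises by at most $A_{max}$ per slot, $\mathbb EQ(t)\ge\epsilon t$ for a fixed $\epsilon>0$ would make the average backlog up to $t$ grow linearly in $t$. So stability implies $\mathbb EQ(t)=o(t)$, and we may replace $nb-\lambda$ by $I$ in (9).

All terms after $f^\circ$ are then nonnegative, apart from the $o(1)$. This gives $\langle f\rangle\ge f^\circ$, the first two bounds in (10), and $\langle\Gamma\rangle\le\delta T$. Finally, with $\varepsilon=\sqrt{\delta T}$, (8) gives
$$|x_k-\xi_k|\le1_{\{|U(kh)-\theta|\le\rho+\varepsilon\}}+C\,\Gamma_k/\varepsilon.$$
Averaging yields the third bound. □

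If $\rho\le a$ and $x_k$ is independent of $U(kh)$, then (8) gives $\mathbb E\Gamma_k\ge c$. A stable policy whose activations ignore the current price thus stays $c/T$ above $f^\circ$. For SAVE to approach this benchmark, the expectation in [1, (6)] must be read as conditional on that price.

**Lemma 3.** *Under any policy, for all $t$,*
$$\sum_{s<t}[A(s)-n(s)b^*(s)]=\sum_{s<t}e(s)-(\mathcal Ly)(t)+O(1).$$

**Proof.** Let $J_k=x_k[b^*(kh)-\bar b]/G$ for $k\ge0$, and $J_k=0$ for $k<0$. For $s$ in epoch $k$,
$$A(s)-n(s)b^*(s)=e(s)-\frac{\bar b}G\sum_{i=0}^{G-1}(x_{k-i}-\eta)-1_{\{s=kh\}}J_k.$$
Also, $\bar by_k/G=\bar b(x_k-\eta)/G+J_k/T$. So the only difference between the two sides is that $\mathcal L$ spreads $J_k$ evenly over $T$ slots. At any time, at most $G$ of these terms are partly counted, and each has size at most $b_{max}/G$. □

The next lemma converts a sample path bound into cost and backlog guarantees. STAR uses it with $q'=0$.

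**Lemma 4.** *Suppose that a policy decides before each slot whether to block it, maintains (5), and uses speed $b=b^*+(q+q')/n$ with $|q'(t)|\le\gamma$. Suppose that, for a number $Y$, almost surely*
$$\Big|\sum_{s<t}[\hat e(s)-q'(s)]-(\mathcal Ly)(t)\Big|\le Y\quad\text{for all }t.$$
*Then $\langle Q\rangle\le2Y+C$ and*
$$\langle f\rangle\le f^\circ+C\langle1_{\rm blocked}\rangle+C\langle q'^2\rangle+\langle\Gamma\rangle/T.$$

**Proof.** The terms $e-\hat e$ are martingale differences, and $(X-q)^2\le(X-\gamma)^2$. Hence
$$\mathbb EX(t+1)^2\le\mathbb EX(t)^2-2\gamma\,\mathbb EX(t)+\gamma^2+e_{max}^2,$$
which gives $\langle X\rangle\le C$. Also, $X(t+1)\le X(t)-q(t)+|e(t)-\hat e(t)|$, which gives $\langle q\rangle\le e_{max}\langle1_{\rm blocked}\rangle$.

By Lemma 3, $\sum_{s<t}(A-nb)$ is within $Y+C$ of $\sum_{s<t}(e-\hat e-q)$. By (5), $\sum_{s=t'}^{t-1}(e-\hat e-q)\le X(t)$ for every $t'\le t$. Iterating (1), we obtain
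$$Q(t)\le A_{max}+\max_{t'\le t}\sum_{s=t'}^{t-1}(A-nb)\le2Y+X(t)+C.$$

The same comparison shows that the time averages of $\mathbb E\{nb-\lambda\}$ and $\mathbb Eq$ differ by $o(1)$. By (7), $n\Delta\le C(q+q'^2)$. Now apply (9). □

It remains to control the two disturbances. The following lemmas do this, and are proved in the Appendix.

**Lemma 5.** *Let $K\ge2d_*$, let $z_k$ be an adapted process with $z_0=0$, and put $d_k=K-|z_k|$. Suppose that, whenever $|z_j|\le K$ for all $j\le k$, we have $|z_{k+1}-z_k|\le B$ and:*

1. *if $d_k>d_*$, the conditional mean of $z_{k+1}-z_k$ is $-\beta\,\mathrm{sgn}(z_k)/d_k$;*
2. *if $d_k\le d_*$, then $\mathrm{sgn}(z_k)(z_{k+1}-z_k)\le-\gamma$.*

*Then $|z_k|<K$ for all $k$, and $\langle d^{-4}\rangle\le CK^{-4}$.*

**Lemma 6.** *The sequences $g_k$ and $r_k$ vanish for $k>2G^2$, and*
$$\sum_kg_k^2\le C\ell^{-3},\qquad\sum_{k\ge1}r_k^2\le C\ell\log(2G).$$

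**Lemma 7.** *Let $K\ge1$, and use STAR's correction and blocking rule (6) with any activation rule. Then (6) blocks any given slot with probability at most $C/(TK^2)$, and for all $t$,*
$$|R(t)|\le C\big[\sqrt h\log T+(TK)^{1/3}\log^{3/2}T\big].$$
*In filter mode, we also have $|u_k|\le a$ and $\mathbb Eu_k^2\le C/K^2$.*

### 4.2 Performance Bounds

Define
$$Q_{act}=\frac1G\sqrt{\frac T\delta}\,\min\Big\{1,\frac1{GT\delta}\Big\},\qquad Q_{noise}=\Big(\frac T\delta\Big)^{1/6}.$$

**Theorem 1 (Performance of STAR).** *In the setting of Section 2, $f^*=f^\circ$, which does not depend on $G$. If $\delta>0$ and $\rho^2/T\le\delta\le1/T$, then STAR with a suitable $K$ achieves*
$$\langle f\rangle\le f^*+\delta,\qquad\langle Q\rangle\le C\big(Q_{act}+Q_{noise}\log^{3/2}T\big).$$

**Proof.** We first verify the hypotheses of Lemma 5. We have $w_{k+1}=(1-K^{-2})w_k+z_k$. So if $|z_j|\le K$ for all $j\le k$, then
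$$|w_k|\le K^3,\qquad|v_k|\le2K. \tag{11}$$
The increment of $z$ is $y_k-u_k+v_k/K^2$, which then has size at most $B$.

In an unforced epoch, each of the last three terms of (4) has size at most $a$, so $m_k\in[0,1]$. The conditional mean of $y_k$ is $m_k-\eta$, which gives hypothesis 1. In a forced epoch, $\mathrm{sgn}(z_k)y_k\le-3a$, while $|u_k|\le a$ and $|v_k|/K^2\le a$. This gives hypothesis 2. Thus (11) always holds, and $\langle d^{-4}\rangle\le CK^{-4}$.

*Backlog.* By (3),
$$(\mathcal L(y-u))(kh)=\frac{\bar bh}G\sum_{i=0}^{G-1}v_{k-i}=\frac{\bar bh}G\,(w_{k+1}-w_{k+1-G}).$$
Applying (11) to both expressions, and interpolating within epochs, gives $|\mathcal L(y-u)|\le2\bar bY_1$, where $Y_1=hK\min\{1,K^2/G\}$.

Put $Y_2=(TK)^{1/3}$. Since $Y_1Y_2^3\ge(h/G)T=h^2$, Young's inequality gives $\sqrt h\log T\le Y_1+Y_2\log^{4/3}T$. Now $\sum_{s<t}\hat e(s)-(\mathcal Ly)(t)=R(t)-(\mathcal L(y-u))(t)$, so Lemmas 4 and 7 yield
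$$\langle Q\rangle\le C\big(Y_1+Y_2\log^{3/2}T\big). \tag{12}$$

*Cost.* The threshold $\mu^{-1}(m_k)$ is within $2|m_k-\eta|$ of $\theta$. By (8), the conditional mean of $\Gamma_k$ is therefore at most $C|m_k-\eta|(|m_k-\eta|+\rho)$. In every epoch,
$$|m_k-\eta|\le|\bar u_k|+2/K+C/d_k.$$
Lemma 7 and the Cauchy–Schwarz inequality give $\langle(m-\eta)^2\rangle\le C/K^2$ and $\langle|m-\eta|\rangle\le C/K$.

Forced epochs have frequency at most $d_*^4\langle d^{-4}\rangle\le CK^{-4}$. They cause blocking only when $K^2\ge T$. Hence $\langle1_{\rm blocked}\rangle\le C/(TK^2)$ in both modes, and Lemma 4 gives
$$\langle f\rangle\le f^\circ+\frac CT\Big(\frac1{K^2}+\frac\rho K\Big). \tag{13}$$

Letting $K\to\infty$ and using Lemma 2 proves $f^*=f^\circ$. For the second claim, take $K=C_1/\sqrt{\delta T}$ with a large constant $C_1$. Then (13) is at most $f^*+\delta$, while $Y_1\le CQ_{act}$ and $Y_2\le CQ_{noise}$. □

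When $\delta$ is a large multiple of $1/T$, the policy can afford to give up the price threshold.

**Theorem 2 (Larger Cost Gaps).** *In the setting of Section 2, there is a constant $C_0$ such that, for $C_0/T\le\delta\le1$,*
$$Q^*(\delta)\le C\min\big\{\delta^{-1/2},\ (\sqrt{T/G}+T^{1/3})\log^{3/2}T\big\}.$$

**Proof.** We give one policy for each bound. Both start from $x_k=\eta$ for $k<0$, and we use only the estimate $\Gamma_k\le C$.

For the first bound, choose $x_k=\eta/\omega(p(kh))$, so that $y=0$. Let $z(0)=0$, $z(t+1)=z(t)+\hat e(t)-q'(t)$, and $d(t)=K-|z(t)|$. If $d(t)>d_*$, leave the slot unblocked and set $q'(t)=\beta\,\mathrm{sgn}(z(t))/d(t)$. Otherwise, block it and set $q'(t)=\gamma\,\mathrm{sgn}(z(t))$.

Lemma 5 applies slot by slot. Lemma 4 with $Y=K$ then gives backlog $2K+C$ and cost gap $C/K^2+C/T$. Take $K$ to be a large multiple of $\delta^{-1/2}$.

For the second bound, use STAR's correction, speed and blocking rules in filter mode with $K=1$. Choose $x_k=(\eta+u_k)/\omega(p(kh))$, which lies in $[0,1]$ because $|u_k|\le a$. Then $y=u$. Lemmas 4 and 7 give the stated backlog with a cost gap of at most $C/T$. □

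## 5 Lower Bounds

### 5.1 A Window Inequality

We examine the second difference of the backlog over a window of $2\tau$ slots. It is insensitive to any constant level of capacity, so it measures how capacity and noise change within the window.

**Lemma 8.** *Let a stable policy have $\langle f\rangle\le f^*+\delta$ with $\delta\le1$, and let $\zeta\ge\langle|x-\xi|\rangle$. For an integer $\tau\ge1$, put $\sigma=\min\{\tau,T\}/G$. Then*
$$\sqrt\tau+1_{\{\tau\ge2h\}}\,\sigma\sqrt{\tau/h}\ \le\ C\big(\langle Q\rangle+\zeta\sigma\tau/h+\tau\sqrt\delta\big). \tag{14}$$
*If $\tau\le h/4$, the term containing $\zeta$ can be omitted.*

**Proof.** Fix $t_0\ge T$. Let $\chi(t)=-1$ on $[t_0,t_0+\tau)$, $\chi(t)=1$ on $[t_0+\tau,t_0+2\tau)$, and $\chi(t)=0$ elsewhere. Put
$$Z=Q(t_0+2\tau)-2Q(t_0+\tau)+Q(t_0),\qquad\varphi_k=\frac1G\sum_{t=kh}^{kh+T-1}\chi(t).$$

We have $Q(t+1)-Q(t)=A(t)-n(t)b^*(t)+D(t)$, where $D=I-n(b-b^*)$. By (10) and $f^*=f^\circ$, we have $\langle|D|\rangle\le C\sqrt\delta$. Lemma 3 gives
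$$Z=\sum_t\chi(t)e(t)-\bar b\sum_k\varphi_ky_k+\sum_t\chi(t)D(t)+O(1). \tag{15}$$

*The unavoidable fluctuation.* Let $y_k^*=\xi_k\omega(p(kh))-\eta$. By Lemma 1, these variables are i.i.d. and bounded, with mean zero and variance at least $c$. Also, $|y_k-y_k^*|\le2|x_k-\xi_k|$. Define
$$M=\sum_t\chi(t)e(t)-\bar b\sum_k\varphi_ky_k^*,\qquad W^2=\tau+\|\varphi\|_2^2.$$
Assigning $y_k^*$ to slot $kh$ makes $M$ a sum of martingale differences. Their deterministic bounds have squares summing to at most $CW^2$. Azuma's inequality therefore gives $\mathbb EM^4\le CW^4$.

Assumption 1 gives $\pi(7/8)-\pi(1/8)\ge1/(4\kappa)$, so $\mathrm{Var}\,b^*(t)\ge c$. Since $n^\circ\ge n_0$ and arrivals are independent of prices, $\mathbb Ee(t)^2\ge c$. As $h\ge2$, at least $\tau$ slots of the window are not multiples of $h$. Orthogonality of martingale differences then gives $\mathbb EM^2\ge c\tau$.

The triangle inequality in $L^2$ also gives $(\mathbb EM^2)^{1/2}\ge c\|\varphi\|_2-C\sqrt\tau$. These two estimates imply $\mathbb EM^2\ge cW^2$. By Hölder's inequality,
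$$\mathbb E|M|\ge\frac{(\mathbb EM^2)^{3/2}}{(\mathbb EM^4)^{1/2}}\ge cW.$$
Together with (15), this yields
$$\sqrt\tau+\|\varphi\|_2\le C\Big(1+\mathbb E|Z|+\sum_k|\varphi_k|\,\mathbb E|x_k-\xi_k|+\sum_t|\chi(t)|\,\mathbb E|D(t)|\Big). \tag{16}$$

*The weights.* Let $\Phi(s)=\max[\tau-|s-t_0-\tau|,0]$. Then $\varphi_k=[\Phi(kh)-\Phi(kh+T)]/G$. Hence $|\varphi_k|\le\sigma$, and for fixed $k$, the weight $\varphi_k$ is nonzero for at most $4\tau$ values of $t_0$.

If $kh\in[t_0+\tau,t_0+3\tau/2]$, then $G\varphi_k=\min\{T,\Phi(kh)\}$, so $\varphi_k\ge\sigma/2$. When $\tau\ge2h$, there are at least $\tau/(4h)$ such $k$. In that case $\|\varphi\|_2\ge\frac14\sigma\sqrt{\tau/h}$.

*Averaging.* Average (16) over $t_0$. In the limit, its last three terms are at most $4\langle Q\rangle$, $4\zeta\sigma\tau/h$ and $C\tau\sqrt\delta$. The constant term is absorbed because $Q(t+1)\ge A(t)$ gives $\langle Q\rangle\ge\lambda\ge c$. This proves (14).

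If $\tau\le h/4$, at least half of the windows lie inside a single epoch. For these windows $\varphi=0$. Averaging over them alone proves the last claim. □

### 5.2 Bounds for All Policies

**Theorem 3 (Necessary Backlog).** *In the setting of Section 2, for all $0<\delta\le1$,*
$$Q^*(\delta)\ge c\min\big\{\delta^{-1/2},\ \sqrt{T/G}+T^{1/3}\big\}. \tag{17}$$
*Moreover, there is a constant $c_0\in(0,1]$ such that, for $\delta>0$ with $\rho^2/T\le\delta\le c_0/T$,*
$$Q^*(\delta)\ge c\,(Q_{act}+Q_{noise}). \tag{18}$$

**Proof.** Fix a stable policy with cost gap at most $\delta$, and a positive $\zeta\ge\langle|x-\xi|\rangle$. Let $c_1$ be a small constant.

Put $N=\min\{1/\delta,(T/\zeta)^{2/3}\}$ and $\tau=\lfloor c_1N\rfloor$. If $\tau\ge1$, then
$$\zeta\sigma\tau/h\le\zeta\tau^2/T\le c_1^{3/2}\sqrt\tau,\qquad\tau\sqrt\delta\le c_1^{1/2}\sqrt\tau.$$
Both terms can be absorbed into the left side of (14), giving
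$$\langle Q\rangle\ge c\min\{\delta^{-1/2},(T/\zeta)^{1/3}\}. \tag{19}$$
If $\tau=0$, then $N<1/c_1$, and (19) follows from $\langle Q\rangle\ge\lambda$.

The same argument with $N=\min\{1/\delta,h\}$, using the last claim of Lemma 8, gives $\langle Q\rangle\ge c\min\{\delta^{-1/2},\sqrt h\}$. Combining this with (19) for $\zeta=1$ proves (17).

Now let $\varepsilon=\sqrt{\delta T}$ satisfy $\rho\le\varepsilon\le\sqrt{c_0}$. By (10), we can take $\zeta=C\varepsilon$. Since $Q_{noise}=(T/\varepsilon)^{1/3}\le\delta^{-1/2}$, inequality (19) gives $\langle Q\rangle\ge cQ_{noise}$.

Finally, take $\tau=h\lfloor c_1/\varepsilon^2\rfloor$ and $c_0=c_1/2$, so that $\tau\ge2h$. Then
$$\zeta\sigma\tau/h\le C\sqrt{c_1}\,\sigma\sqrt{\tau/h}.$$
If $\tau\le T$, then $\tau\sqrt\delta\le\varepsilon\sqrt\tau\le\sqrt{c_1\tau}$. If $\tau>T$, then $\sigma=h$, and $\tau\sqrt\delta\le\varepsilon\sigma\tau/h\le\sqrt{c_1}\,\sigma\sqrt{\tau/h}$. For small $c_1$, these terms are again absorbed in (14). Hence
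$$\langle Q\rangle\ge c\,\sigma\sqrt{\tau/h}\ge\frac{c\,\min\{h/\varepsilon^2,T\}}{G\varepsilon}=c\,Q_{act}.\qquad\square$$

### 5.3 The Resulting Trade-Off

**Corollary 1.** *In the setting of Section 2, let $\delta>0$ and $\rho^2/T\le\delta\le c_0/T$.*

1. *If $G=1$, then $Q^*(\delta)=\Theta(\sqrt{T/\delta})$.*
2. *More generally, if $G\le T^{1/3}/\log T$, then*
$$Q^*(\delta)=\begin{cases}\Theta\big(G^{-2}T^{-1/2}\delta^{-3/2}\big),&\delta\ge1/(GT),\\[2pt] \Theta\big(G^{-1}T^{1/2}\delta^{-1/2}\big),&\delta\le1/(GT).\end{cases}$$
3. *If $G=T/2$ and $\delta\ge T^{-2}$, then*
$$c\,(T/\delta)^{1/6}\le Q^*(\delta)\le C\,(T/\delta)^{1/6}\log^{3/2}T.$$

*In the range $C_0/T\le\delta\le1$, simultaneous activation instead gives $Q^*(\delta)=\Theta(\delta^{-1/2})$.*

**Proof.** With $\varepsilon=\sqrt{\delta T}\le1$, we have $T/(G^2\varepsilon)\le Q_{act}\le T/(G\varepsilon)$. In cases 1 and 2, this gives $Q_{act}\ge Q_{noise}\log^{3/2}T$. In case 3, it gives $Q_{act}\le2Q_{noise}$. Apply Theorems 1 and 3. The last claim follows from Theorem 2 and (17). □

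For example, take a price density and $\delta=c_0/T$. Simultaneous activation needs backlog of order $T$. With $T/2$ groups, $O(T^{1/3}\log^{3/2}T)$ suffices for the same cost, although every server still holds its state for $T$ slots.

## 6 Related Work

The two-time-scale model, the power function and the $O(T/\delta)$ guarantee come from Yao et al. [1]. Their guarantee covers many data centers and general power functions, and SAVE does not need to know $\lambda$. Our upper bounds are sharper but cover a narrower setting. Our lower bound for $G=1$ limits any general improvement of theirs, since it holds uniformly over sufficiently fine finite price sets.

Other work on slow provisioning has different objectives. Lin et al. [3] charge for switching and study competitive ratios. Sreekumar et al. [4] combine slow server transitions with fast throttling in a receding-horizon controller for power caps. Neither addresses how the optimal backlog scales with the activation period.

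On a single time scale, an excess cost that decays like the inverse square of the buffer size or delay goes back to Tse [5] and to Berry and Gallager [2]. Neely [6] attains this rate within a logarithmic factor for multiuser downlinks. Piecewise linear costs can allow logarithmic backlog instead [6], [7]. Our results differ in two ways: 1) they give the joint dependence on $T$ and $\delta$, including the jump near $\delta=1/T$; and 2) they treat overlapping commitments, which produce the exponents $3/2$ and $1/6$.

Several ideas used here have earlier sources. That evenly staggered orders reduce variability is known in supply chains, from Lee et al. [8] and Cachon [9]. The quadratic loss from moving an acceptance threshold is familiar from online knapsack problems [10]. Keeping two iterated sums of binary decisions bounded is the principle of second-order sigma-delta modulation [11]. Lemma 5 is a discrete form of buffer control by state-dependent drift, which Ata et al. [12] study for Brownian models.

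## 7 Conclusions

For one data center under Assumptions 1 and 2, and for $\rho^2/T\le\delta\le c_0/T$, the backlog bound $O(T/\delta)$ of [1] can be lowered to $\Theta(\sqrt{T/\delta})$, which is optimal for simultaneous activation. Dividing the pool into $G$ groups limits each switching event to a fraction $1/G$ of the pool and leaves the minimum cost unchanged. It also reduces the necessary backlog, subject to a floor of order $(T/\delta)^{1/6}$.

The work has several limitations: 1) a factor $\log^{3/2}T$ separates the bounds where the fast noise dominates; 2) for $c_0/T<\delta<C_0/T$, our bounds do not locate the transition; 3) for a fixed finite price set, we do not determine the trade-off below $\delta=\rho^2/T$; and 4) STAR needs the arrival rate and the price law. Correlated prices and routing among data centers are also left open.

## Appendix

**Proof of Lemma 5.** We claim that $d_k\ge d_*-B$ for all $k$. From $d_k>d_*$, one step lowers $d_k$ by at most $B$. If $d_k\le d_*$, then $|z_k|\ge B$, so the step moves toward zero without crossing it and $d_k$ increases. The claim follows by induction.

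Consequently $d_k\ge\max\{2B,\beta/\gamma\}$. In both cases of the lemma, the conditional mean of $\mathrm{sgn}(z_k)(z_{k+1}-z_k)$ is then at most $-\beta/d_k$ whenever $z_k\ne0$.

Let $\Psi(z)=(K-z)^{-2}+(K+z)^{-2}$. Its derivative has the sign of $z$. If $d_k\le K/2$, then $|\Psi'(z_k)|\ge2d_k^{-3}-2(3d_k)^{-3}\ge d_k^{-3}$. Between $z_k$ and $z_{k+1}$, the distance to $\pm K$ is at least $d_k/2$, so $\Psi''\le192\,d_k^{-4}$ there.

By Taylor's theorem, the conditional mean of $\Psi(z_{k+1})-\Psi(z_k)$ is at most
$$-\beta d_k^{-4}1_{\{d_k\le K/2\}}+96B^2d_k^{-4}\le-B^2d_k^{-4}+16\beta K^{-4}.$$
Sum over $k$ and use $\Psi\ge0$. □

**Proof of Lemma 6.** Write $k'=k-1-\ell$, and let $J\le G-1$ be the first index with $\ell_J=G$.

The sum $\sum_{j\ge J}\Lambda_G(k'-jG)$ is zero for $k'\le(J-1)G$. It rises linearly to $1/G$ at $k'=JG$ and is constant afterward. Its sequence of increments thus has Euclidean norm $G^{-3/2}$. The increments of $\Lambda_m$ have norm $\sqrt2\,m^{-3/2}$. Hence
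$$\|g\|_2\le G^{-3/2}+\sqrt2\sum_{j<J}((j+1)\ell)^{-3/2}\le C\ell^{-3/2},$$
and $g_k=0$ once $k'\ge JG$.

Let $F_m$ be the distribution function of $\Lambda_m$. Then
$$\sum_{i=0}^{G-1}S_{k-i}=\sum_{j\ge0}\big[F_{\ell_j}(k'-jG)-F_{\ell_j}(k'-(j+1)G)\big].$$
Regrouping gives
$$r_k=[1-F_\ell(k')]-\sum_{j=1}^J(F_{\ell_j}-F_{\ell_{j-1}})(k'-jG).$$
The first bracket lies in $[0,1]$ and vanishes for $k\ge2\ell$. Term $j$ vanishes unless $|k'-jG|<\ell_j$. This proves the claims about supports, and shows that at most three terms are nonzero at any $k$.

The uniform laws on $\{0,\dots,m-1\}$ and $\{0,\dots,m'-1\}$, with $m'\le m$, have total variation distance $(m-m')/m$. So term $j$ has size at most $2(\ell_j-\ell_{j-1})/\ell_j\le2/j$. Therefore
$$\sum_{k\ge1}r_k^2\le3\Big(2\ell+\sum_{j=1}^J\frac4{j^2}\cdot2(j+1)\ell\Big)\le C\ell\log(2G).\qquad\square$$

**Proof of Lemma 7.** Once a partial sum of a guarded form exceeds $L\|Z\|$ in size, rule (6) freezes it. Hence
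$$|Z|\le(L+e_{max})\|Z\|. \tag{20}$$

*Direct mode.* For $s$ in epoch $j$, the coefficient of $\hat e(s)$ in $R(t)$ is
$$1_{\{s<t\}}-\min\{1,\max[t-jh,0]/T\}.$$
It has size at most 1 and vanishes unless $t-T<jh<t$. So $\|R(t)\|\le\sqrt T$. Since $K\ge\sqrt T$, (20) gives
$$|R(t)|\le C\sqrt{T\log(TK)}\le C(TK)^{1/3}\sqrt{\log T}.$$

*Filter mode.* Here $L\le C\sqrt{\log T}$. Let $t$ lie in epoch $k$ and $s$ in epoch $j$. By (3), the coefficient of $\hat e(s)$ in $R(t)$ is zero if $j>k$, and is $1_{\{s<t\}}$ if $j=k$. If $j<k$, it is a convex combination of $r_{k-j}$ and $r_{k-j+1}$. Lemma 6 gives $\|R(t)\|^2\le Ch\ell\log T$. Since $h\ell\le h+(TK)^{2/3}\log T$, the bound on $R(t)$ follows from (20).

Lemma 6 and the choice of $\ell$ also give
$$\|u_k\|\le\frac{CT}{(h\ell)^{3/2}}\le C\max\Big\{\frac1{\sqrt T},\frac1{K\log^{3/2}T}\Big\}.$$
The $\hat e(s)$ are martingale differences, so $\mathbb Eu_k^2\le e_{max}^2\|u_k\|^2\le C/K^2$. For large $T$, (20) gives $|u_k|\le a$.

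*Blocking probability.* By the supports found above and in Lemma 6, each slot has a nonzero coefficient in at most $3T^2$ guarded forms. For each of them, Azuma's inequality bounds the probability of (6) by $2\exp(-L^2/(2e_{max}^2))=2(TK)^{-9/2}$. A union bound completes the proof. □
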